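\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\sgn}{\operatorname{sign}}

\title{Estimating heavy-tailed principal components\\ below the spectral threshold in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inference of the principal component of a Gaussian spiked covariance model, with top eigenvalue $\gamma>1$, from $N/r$ samples in dimension $N$. The entries of the component are drawn independently from a known symmetric prior of unit variance, for which $\tau=\lim_{t\to\infty}t^4\,\P(|x|>t)/(4\log t)$ exists in $[0,\infty]$. We prove that a non-vanishing overlap is reached in polynomial time as soon as $\gamma>\gamma_*=1+\sqrt{r/(1+\tau)}$. For $\tau>0$ this is strictly below the spectral threshold $1+\sqrt r$. For $0<\tau<\infty$ the algorithm locates the large entries scale after scale, using a weighted sum over all the empirical eigenvectors. Below $\gamma_*$, every method based on $e^{o(N)}$ runs of $o(N/\log N)$ adaptive matrix--vector products fails, and for some priors with the same $\tau$ every estimator fails. For methods based on such products we also give cost bounds for an arbitrary randomly arranged profile of entries.
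\end{abstract}

\section*{Introduction}

When the number of samples is comparable to the number of variables, principal component analysis (PCA) misses any component whose eigenvalue is too small. Monasson and Villamaina \cite{MV} pointed out that the bulk of the empirical eigenvectors still carries information on such a component, and that this information becomes usable when the component is known to have large entries. Their simulations suggested a second transition inside the phase where PCA fails. They asked how general this transition is, and what happens for other priors. Monasson \cite{M16} then asked whether dynamical transitions delimit the region where recovery takes polynomial time, and how they compare with the static ones.

We work with $T$ independent samples of a centred Gaussian vector with covariance $I+\theta\,\xi\xi^\dagger$, where $\xi\in\mathbb R^N$ is a unit vector and $\theta=\gamma-1>0$. The data matrix and the sample covariance matrix are
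\[
X=\sqrt\theta\,\xi u^\dagger+G,\qquad \hat C=\frac1T XX^\dagger ,
\]
where $u\in\mathbb R^T$ and $G$ have independent standard Gaussian entries. We let $N\to\infty$ with $N/T\to r\in(0,\infty)$, and call $(\xi\cdot v)^2$ the \emph{overlap} of a unit vector $v$. PCA has a non-vanishing overlap if and only if $\gamma>\gamma_c=1+\sqrt r$ \cite{BBP,BS,Paul}.

Suppose that the entries of $\xi$ are drawn from a fixed prior. The best overlap without computational constraints is known \cite{LKZ,LM,Mi}. Approximate message passing (AMP) is efficient, but needs a starting point, supplied by PCA or by a non-zero mean of the prior \cite{RF,MR,MoVe}. For centred priors, $\gamma_c$ is generally regarded as the computational threshold \cite{LKZ,LM,PWBM}. Lower bounds for low-degree polynomials support this view, under moment conditions on the prior \cite{KWB,FJSW}. Efficient recovery below $\gamma_c$ is known for components concentrated on $O(\sqrt N)$ sites \cite{JL,DM}, but these do not arise from a fixed prior of finite variance. The closest result is due to Xu, Wang and Eldar \cite{XWE}, who exploit the whole profile of the entries. For a component with full support, their guarantee needs $T\gtrsim N\log N$.

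Here we show that a second transition does occur for fixed symmetric priors, and that it is located by the tail of the prior alone:
\begin{equation}\label{star}
\gamma_*=1+\sqrt{\frac r{1+\tau}},\qquad
\tau=\lim_{t\to\infty}\frac{t^4\,\P(|x|>t)}{4\log t},
\end{equation}
whenever the limit exists. A finite fourth moment, that is, an inverse participation ratio $\sum_i\xi_i^4$ of order $1/N$, gives $\gamma_*=\gamma_c$. A power-law tail of exponent between 2 and 4 gives $\gamma_*=1$. Every intermediate value occurs as well. Above $\gamma_*$ we give a polynomial-time algorithm; to our knowledge it is the first to work below $\gamma_c$ for a fixed centred prior. Below $\gamma_*$ we prove two converses. One holds for every such prior and a restricted class of algorithms. The other holds for all estimators and a suitable prior with the given $\tau$.

\section*{The spiked covariance model with a prior}

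Let $\pi$ be a symmetric law of unit variance, and let $\xi=x/|x|$, with $x_1,\dots,x_N$ drawn independently from $\pi$. The parameters $\pi,\gamma,r$ are known. Set
\[
\lambda=\frac{\theta^2}r,\qquad h(q)=\frac{\lambda q}{1+\theta q},\qquad
\Phi(h)=\E\big[\E(x_1\,|\,\sqrt h\,x_1+z)^2\big],\qquad F(q)=\Phi(h(q)),
\]
where $z$ is standard Gaussian. The condition $\gamma>\gamma_*$ reads $\lambda(1+\tau)>1$. The function $\Phi$ is continuous and strictly increasing, and $F$ is the state evolution map of Bayesian AMP \cite{RF,LKZ}. Its first stable fixed point is described by
\[
q_-=\inf\{q>0:F(q)\le q\},\qquad q_+=\inf\{q>0:F(q)<q\}.
\]
As $F(q)$ increases strictly with $\gamma$, we have $q_-(\gamma)\le q_+(\gamma)\le q_-(\gamma')$ for $\gamma<\gamma'$. Hence $q_-=q_+$ for all but countably many $\gamma$.

An \emph{$(n,B)$-procedure} is a family of at most $2^B$ randomised algorithms, called branches. Each branch sees the data through at most $n$ adaptively chosen products $X^\dagger a$ or $Xb$, may compute without restriction, and returns a unit vector. The overlap of the procedure is the \emph{largest} overlap among its branches. An upper bound on it therefore applies to any rule for selecting a branch, even one that reads all of $X$. We call a procedure \emph{sublinear} if $n=o(N/\log N)$ and $B=o(N)$. This covers power iteration, AMP, gradient methods and iterative thresholding, run for $o(N/\log N)$ steps from subexponentially many starting points. It does not cover every polynomial-time algorithm.

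\begin{theorem}\label{main}
Assume that the limit $\tau\in[0,\infty]$ in Eq.~\eqref{star} exists.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_*$, then $q_->0$. For each $\delta>0$ there is a polynomial-time algorithm whose output has overlap at least $q_--\delta$ with probability at least $1-\delta$, for large $N$. It selects one branch of an $(O(\log N),O(\log N))$-procedure.
\item[(b)] For every $\gamma>1$ and $\delta>0$, every sublinear procedure has overlap at most $q_++\delta$ with probability tending to one. If $\gamma<\gamma_*$, then $q_+=0$.
\item[(c)] If $1<\gamma<\gamma_*$, there is a symmetric prior of unit variance, with the same $\tau$, for which the overlap of every estimator tends to zero in probability.
\end{enumerate}
\end{theorem}

Running times count real arithmetic operations and Gaussian draws. The degree of the polynomial may depend on $\pi,\gamma,r,\delta$.

A \emph{randomly arranged profile} is a given unit vector whose entries are permuted and signed uniformly at random. The simulations of \cite{MV} used profiles proportional to $i^{-\mu}$ with $\mu\ge1/2$.

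\begin{corollary}
Let $\xi$ be the randomly arranged profile proportional to $(i^{-\mu})_{i\le N}$. If $\mu>1/4$, a non-vanishing overlap is reached in polynomial time for every $\gamma>1$. If $0<\mu\le1/4$ and $1<\gamma<\gamma_c$, the overlap of every sublinear procedure tends to zero in probability.
\end{corollary}

The same exponent separates two regimes in the sample bound of \cite{XWE}. For a general profile, which may depend on $N$, the role of $\Phi$ is played by
\[
\Psi(h)=\E\,\big|\E(\xi\,|\,\sqrt{Nh}\,\xi+z)\big|^2,
\]
with $z$ now a standard Gaussian vector.

\begin{theorem}\label{profile}
Fix $1<\gamma<\gamma_c$ and $\epsilon\in(0,1)$. There are $c,C>0$ such that the following hold for large $N$, uniformly over all known, randomly arranged profiles.
\begin{enumerate}
\item[(a)] If $\Psi((1+\epsilon)h(q))\le(1-\epsilon)q$, every procedure with $(n+1)\log N+B\le cNq^2$ has overlap at most $q$ with probability at least $1-1/N$.
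\item[(b)] If $N^{-1/2}\le q_0\le q_1$ and $\Psi((1-\epsilon)h(q))\ge(1+\epsilon)q$ on $[q_0,q_1]$, some procedure with $n\le C\log N$ and $B\le C(Nq_0^2\log N+\log^3N)$ has overlap at least $q_1$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Thus state evolution remains decisive at overlaps that vanish with $N$. Up to logarithms and the margins $\epsilon$, a bottleneck at level $q$ costs $Nq^2$.

Below, $c$ and $C$ are positive constants independent of $N$. We write $\xi_{(p)}$ for the $p$th largest modulus among the entries of $\xi$, and $\xi_S$ for the restriction of $\xi$ to a set $S$ of sites. We also set
\[
s(p)=\sum_{i\le p}\xi_{(i)}^2,\qquad \Lambda(p)=\log\frac{eN}p,\qquad \nu(p)=\sqrt{\frac{p\,\Lambda(p)}N}.
\]

\section*{Information on the top component carried by matrix--vector products}

A \emph{denoiser} is a randomised map from $\mathbb R^N$ to the unit sphere. It is used \emph{at strength $h$} when it is applied to $\sqrt{Nh}\,\xi+z$. By adding independent noise, such an observation can be turned into independent observations whose strengths sum to at most $h$. We show in this section that procedures and denoisers simulate one another, for each $\xi$ separately. No prior and no regularity of the denoisers are needed.

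The first lemma is the Gaussian conditioning of \cite{Bo,BM}, in the orthogonalised form used in \cite{SER,MW}. Earlier lower bounds of this kind concern the uniform prior on the sphere \cite{SER}, or boundedly many Lipschitz iterations \cite{CMW,MW}.

\begin{lemma}\label{dec}
Fix $\xi$ and $u$. Let $a_1,b_1,a_2,b_2,\dots$ be chosen in this order, each from $\xi$, $u$, the earlier products and independent randomness. Assume the $a_t$ orthonormal in $\mathbb R^N$ and the $b_t$ orthonormal in $\mathbb R^T$. Let $\Pi_t$ and $\Pi'_t$ project on the spans of $a_1,\dots,a_t$ and $b_1,\dots,b_t$. With fresh standard Gaussian vectors $\tilde g'_t,\tilde g_t$, define
\begin{align*}
y'_t&=(1-\Pi'_{t-1})X^\dagger a_t+\Pi'_{t-1}\big(\sqrt\theta\,(\xi\cdot a_t)\,u+\tilde g'_t\big),\\
y_t&=(1-\Pi_t)Xb_t+\Pi_t\big(\sqrt\theta\,(u\cdot b_t)\,\xi+\tilde g_t\big).
\end{align*}
Then
\begin{equation}\label{answers}
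y'_t=\sqrt\theta\,(\xi\cdot a_t)\,u+g'_t,\qquad y_t=\sqrt\theta\,(u\cdot b_t)\,\xi+g_t,
\end{equation}
where each noise vector is standard Gaussian and independent of all that precedes it. The products $X^\dagger a_t$ and $Xb_t$ can be computed from these answers.
\end{lemma}

\begin{proof}
At each step, the block of $G$ orthogonal to all earlier queries, on both sides, is standard Gaussian given the past. A new query reveals one row or column of this block, and the fresh vector fills in the remaining directions. The components $\Pi'_{t-1}X^\dagger a_t$ and $\Pi_tXb_t$ are known from earlier products.
\end{proof}

For $0\le f\le1$ and a standard Gaussian vector $z$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\big(\E f(z+w)\big)^2\le e^{|w|^2}\,\E f(z).
\end{equation}
We use it to prove a form of Borell's reverse hypercontractivity \cite{Borell}.

\begin{lemma}\label{amp}
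Fix $\xi$, $\epsilon\in(0,1)$ and a set of outputs, called good. Suppose that a denoiser $\mathcal D$ at strength $h$ gives a good output with probability at least $e^{-R}$, where $R\ge1$. Call $\mathcal D((y+\sqrt\epsilon\,z')/\sqrt{1+\epsilon})$, with fresh $z'$, a trial on $y$. There is a set $\mathcal G$ of Gaussian measure at least $1-e^{-R}$ with the following property. If $y-\sqrt{(1+\epsilon)Nh}\,\xi$ is within distance $1$ of $\mathcal G$, then one of $e^{CR}$ independent trials is good with probability at least $1-e^{-R}$. Here $C$ depends only on $\epsilon$.
\end{lemma}

\begin{proof}
Let $\phi(w)$ be the probability that a trial on $\sqrt{(1+\epsilon)Nh}\,\xi+w$ is good. Since $\E\phi(z)\ge e^{-R}$, the set $\{\phi\ge e^{-R}/2\}$ has measure at least $e^{-R}/2$. By Gaussian concentration, its $C\sqrt R$-neighbourhood $\mathcal G$ has measure at least $1-e^{-R}$. Equation~\eqref{cs} gives $\phi(w')^2\le e^{|w-w'|^2/\epsilon}\phi(w)$. Hence $\phi\ge e^{-CR}$ within distance $1$ of $\mathcal G$, and we enlarge $C$.
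\end{proof}

\begin{proposition}\label{barrier}
For $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for large $N$. Let $q\in(0,1)$, and consider a procedure with $(n+1)\log N+B\le cNq^2$. There is a denoiser with this property: for every $\xi$ on which the procedure has overlap larger than $q$ with probability at least $1/N$, the output $v$ of the denoiser at strength $(1+\epsilon)h(q)$ satisfies $\xi\cdot v\ge(1-\epsilon)\sqrt q$ with probability at least $1-1/N$.
\end{proposition}

\begin{proof}
We orthonormalise the queries, insert dummy ones, and append the output as a last query. Each branch then makes $n+1$ rounds $(a_t,b_t)$, and we may give it the answers \eqref{answers}. We discard the exponentially unlikely event $|u|^2>2T$. Let $\alpha_t$ and $\beta_t$ be $\xi\cdot a_t$ and $u\cdot b_t$, rounded towards zero to multiples of $N^{-2}$. The number of triples (branch, $\alpha$, $\beta$) is at most $e^R$, with
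\[
2\log N\le R=C\big((n+1)\log N+B\big)\le CcNq^2 .
\]

Fix a triple. Let $Q$ be the law of $u$ and of the run when the answers are replaced by $\sqrt\theta\,\alpha_tu+g'_t$ and $\sqrt\theta\,\beta_t\xi+g_t$. Let $E$ be the event that $|u|^2\le2T$ and that the rounded coefficients equal $(\alpha,\beta)$. The likelihood ratio is $d\P/dQ=e^{Z-\Delta/2}$, where $\Delta$ is the sum of the squared differences between the means of the answers, and $\E_Qe^{2Z-2\Delta}=1$. On $E$ we have $\Delta\le\theta(n+1)(2T+1)N^{-4}\le1$. By Cauchy--Schwarz,
\begin{equation}\label{pq}
\P(E)^2\le e\,Q(E).
\end{equation}

An overlap larger than $q$ forces $|\alpha|\ge\sqrt q-1/N$. For such a triple, let $t$ be the first index with $|\alpha_{\le t}|\ge\sqrt q-1/N$, so that $|\alpha_{<t}|^2\le q$. Put $\epsilon'=\epsilon/10$ and $\tilde q=(1+\epsilon')\theta q/(1+\theta q)$.

Suppose first that $|\beta_{<t}|^2>\tilde qT$. On $E$, the unit vector $\hat b=\sum_{l<t}\beta_lb_l/|\beta_{<t}|$ satisfies $u\cdot\hat b>\sqrt{\tilde qT}$. Under $Q$, given the first $t-1$ rounds, $\hat b$ is known and $u$ is Gaussian with covariance at most $I$. Its conditional mean has independent centred Gaussian entries, of variance at most $\theta q/(1+\theta q)$. Hence $Q(E)\le2e^{-c_1Nq}$, with $c_1$ independent of $c$. By Eq.~\eqref{pq}, all triples of this type together have probability at most $1/(4N)$ when $c$ is small.

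Suppose now that $|\beta_{<t}|^2\le\tilde qT$. On $E$, the unit vector $\hat a=\sum_{l\le t}\alpha_la_l/|\alpha_{\le t}|$ satisfies $\xi\cdot\hat a\ge\sqrt q-1/N$. Under $Q$ it depends on $\xi$ only through the observations $\sqrt\theta\,\beta_l\xi+g_l$ with $l<t$. Their total strength is at most $(1+2\epsilon')h(q)$, so a denoiser at that strength can sample $\hat a$. Let $\mathcal D$ do so for a uniformly chosen triple of this second type.

If the procedure succeeds on $\xi$ with probability at least $1/N$, some triple of the second type has $\P(E)\ge e^{-R}/(2N)$. By Eq.~\eqref{pq}, the output of $\mathcal D$ then satisfies $\xi\cdot v\ge\sqrt q-1/N$ with probability at least $e^{-6R}$. Split an observation of strength $(1+\epsilon)h(q)$ into two independent ones, of strengths $(1+\epsilon')(1+2\epsilon')h(q)$ and $\epsilon'h(q)$. On the first, run the $e^{CR}$ trials of Lemma~\ref{amp}. Return the trial having the largest scalar product with the second. By a Gaussian union bound, this selection lowers $\xi\cdot v$ by at most $C\sqrt{R/(Nq)}\le C\sqrt{cq}$. The total probability of failure is at most $3e^{-6R}$. It remains to take $c$ small.
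\end{proof}

\begin{proposition}\label{climb}
Fix $\epsilon\in(0,1)$. Let $N^{-3/4}\le q_0\le\dots\le q_J$ with $J\le\log^2N$. Let a unit vector $a_1$ and denoisers $\mathcal D_1,\dots,\mathcal D_J$ be given. There is a $(2J,CJ^2\log N)$-procedure with overlap at least $q_J$ with probability $1-o(1)$, uniformly over all $\xi$ such that
\begin{itemize}
\item $(\xi\cdot a_1)^2\ge q_0$;
\item each $\mathcal D_t$, at strength $(1-\epsilon)h(q_{t-1})$, has overlap at least $q_t$ with probability at least $N^{-2}$.
\end{itemize}
Each branch runs in polynomial time if the denoisers do.
\end{proposition}

\begin{proof}
The branches share their randomness. They enumerate the rounded coefficients $\alpha_t,\beta_t$ defined above, and one trial number per round. We follow the correct choices. As $\Pi_t\xi=\sum_{l\le t}(\xi\cdot a_l)a_l$, and similarly for $\Pi'_tu$, this branch can compute the vectors \eqref{answers} up to errors of norm $O(1/N)$.

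Assume inductively that $|\Pi_t\xi|^2\ge q=q_{t-1}$. The branch forms
\[
w=\sum_{l\le t}\frac{\alpha_l\,y'_l}{|\alpha_{\le t}|}=\sqrt\theta\,|\Pi_t\xi|\,u+\sum_{l\le t}\frac{\alpha_l\,g'_l}{|\alpha_{\le t}|}+o(1).
\]
With probability $1-o(1)$, the Gram matrix of $u,g'_1,\dots,g'_J$ is $T(I+O(N^{-0.45}))$ in operator norm. Since $\sqrt q\ge N^{-3/8}$, it follows that $(u\cdot w)^2/|w|^2\ge(1-o(1))\,T\theta q/(1+\theta q)$. Choose $b_t$ so that $w$ lies in the range of $\Pi'_t$. Then
\[
\sum_{l\le t}\frac{\beta_l\,y_l}{|\beta_{\le t}|}=\sqrt\theta\,|\beta_{\le t}|\,\xi+\sum_{l\le t}\frac{\beta_l\,g_l}{|\beta_{\le t}|}+o(1),
\qquad\theta|\beta_{\le t}|^2\ge(1-o(1))Nh(q).
\]
Rescale this vector and add fresh noise, to bring its strength to exactly $(1-\epsilon^2)h(q)$.

For each fixed value of $\beta$, the resulting noise is standard Gaussian. Apply Lemma~\ref{amp} to $\mathcal D_t$ with $R=CJ\log N$ and $C$ large. By a union bound, the noise lies in $\mathcal G$ for all values of $\beta$ and all $t$, with probability $1-o(1)$. Except with probability $e^{-R}$, one of $e^{CR}$ trials then has overlap at least $q_t$. Choose $a_{t+1}$ so that this trial lies in the range of $\Pi_{t+1}$. The output is the trial chosen in round $J$.
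\end{proof}

\section*{Inference of the large entries from all the empirical eigenvectors}

Proposition~\ref{climb} runs in polynomial time when the number of rounds is bounded. We therefore need a starting point with non-vanishing overlap. Finding it is the central step.

\begin{proposition}\label{start}
Under the assumptions of Theorem~\ref{main}, let $\gamma>\gamma_*$ and $\delta>0$. There are $q_0>0$ and a polynomial-time $(O(\log N),O(\log N))$-procedure whose overlap is at least $q_0$ with probability at least $1-\delta$, for large $N$.
\end{proposition}

For $\tau=0$ we have $\gamma>\gamma_c$, and $O(\log N)$ steps of power iteration suffice \cite{BS,Paul}. We treat the two other cases in turn.

\paragraph{The case $\tau=\infty$.}
We use the truncated power method \cite{YZ} with a growing support, in the spirit of \cite{XWE}. By Bernstein's inequality and a net argument, with probability $1-o(1)$,
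\[
|f\cdot(\hat C-I-\theta\xi\xi^\dagger)f'|\le C_0\,\nu(p)
\]
for all $p$ and all unit vectors $f,f'$ with at most $p$ non-zero entries. Suppose that, for some $\rho>0$,
\begin{equation}\label{heavy}
\theta\,s(p)\ge12\,C_0\,\nu(p)\qquad\text{for all }p\le\rho N .
\end{equation}
Each branch starts from a coordinate vector $v_0$. It obtains $v_{j+1}$ by keeping the $p=2^{j+1}$ entries of $(\hat C-I)v_j$ of largest modulus and normalising. Follow the branch started at the largest entry of $\xi$, which we may take positive, and put $m_j=\xi\cdot v_j$.

We claim that $m_j\ge\frac12\sqrt{s(2^j)}$. This holds for $j=0$, and it implies $m_j\ge\sqrt{s(p)/8}$. The vector $v_{j+1}$ maximises $f\cdot(\hat C-I)v_j$ over unit vectors $f$ with at most $p$ non-zero entries. Comparing it with the best such approximation of $\xi$ gives
\[
m_{j+1}\ge\sqrt{s(p)}-\frac{2C_0\nu(p)}{\theta m_j}\ge\frac12\sqrt{s(p)} .
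\]
As $s(p)\ge p/N$, the final overlap is at least $\rho/8$.

To check Eq.~\eqref{heavy}, fix a large $D$ and put $t_p=D(N\Lambda(p)/p)^{1/4}$. Since $\tau=\infty$, we have $N\P(|x_1|>t_p)/p\to\infty$ as $p/N\to0$. For small $\rho$ and $p\le\rho N$, fewer than $p$ entries exceed $t_p$ with probability at most $\exp(-N\P(|x_1|>t_p)/8)\le e^{-p}$. By dominated convergence, the sum of these probabilities tends to zero. Thus $s(p)\ge p\,t_p^2/(2N)=D^2\nu(p)/2$ for all $p\le\rho N$, with probability $1-o(1)$.

\paragraph{The case $0<\tau<\infty$: weighting the eigenvectors.}
Constants now matter, and we replace $\hat C$ by a better matrix. The orthonormal polynomials of the Marchenko--Pastur law are
\[
P_0=1,\qquad P_1(t)=\frac{t-1}{\sqrt r},\qquad P_{k+1}(t)=\frac{t-1-r}{\sqrt r}\,P_k(t)-P_{k-1}(t).
\]
Bidiagonalise $X$ starting from $\xi$, as in \cite{DE}. In the resulting basis $e_1=\xi,e_2,\dots$, the matrix $\hat C$ is tridiagonal. Its entries converge in probability to those of the matrix $\mathcal J$ with diagonal $\gamma,1+r,1+r,\dots$ and off-diagonal $\sqrt{\gamma r},\sqrt r,\sqrt r,\dots$ The recurrence gives, by induction,
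\[
P_k(\mathcal J)e_1=\lambda^{k/2}e_1+\sqrt\gamma\,\sum_{l=1}^k\lambda^{(k-l)/2}e_{l+1}.
\]
Hence $\xi\cdot P_k(\hat C)\xi\to\lambda^{k/2}$. Define
\[
M=\frac1\kappa\sum_{k=1}^L\lambda^{k/2}P_k(\hat C),\qquad\kappa^2=\sum_{k=1}^L\lambda^k .
\]
Because $\lambda(1+\tau)>1$, we can fix $L$ so that $\kappa^2\tau>1$. With probability $1-o(1)$,
\begin{equation}\label{M}
\|M\|\le C,\qquad\tfrac1N\operatorname{tr}M=o(1),\qquad\tfrac1N\operatorname{tr}M^2=1+o(1),\qquad\xi\cdot M\xi=\kappa+o(1).
\end{equation}

For $\lambda<1$ and $t$ in the bulk, the full series is
\[
\sum_{k\ge0}\lambda^{k/2}P_k(t)=\frac{\hat\gamma-\gamma}{\hat\gamma-t},\qquad\hat\gamma=\gamma+\frac{r\gamma}{\gamma-1}.
\]
This is the mean squared overlap $W^2(\gamma,t)$ of \cite{LP,MV}. Up to truncation and scale, $M$ weights every empirical eigenvector by $W^2-1$. Spectral preprocessing of this kind is also used for rotationally invariant noise \cite{BCMS,DLM}.

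\paragraph{The cascade.}
Put $d(p)=(\tau\Lambda(p)/(Np))^{1/4}$, the typical size of $\xi_{(p)}$. The idea is as follows. The $p$ largest entries carry a weight close to $2p\,d(p)^2$. When $M$ is applied to them, the next entries stand out by $\kappa\sqrt{2\tau\Lambda(p)}$ standard deviations. The $p$ largest of $N$ noise values have size $\sqrt{2\Lambda(p)}$. The ratio, $\kappa\sqrt\tau>1$, is the same at all scales.

Fix $\eta\in(0,1/16)$ with $(1-16\eta)\kappa\sqrt\tau>1+\eta$. There are constants $C_1$, $\rho_0>0$ and an integer $K\ge1/\eta$ such that, with probability at least $1-\delta/2$,
\begin{equation}\label{order}
\xi_{(p)}\ge(1-\eta)\,d(p)\quad(K\le p\le2\rho_0N),\qquad\quad\xi_{(p)}\le C_1d(p)\quad(1\le p\le N).
\end{equation}
Indeed, $|x|^2/N\to1$. For small $p/N$, the expected number of $|x_i|$ above $(1-\eta/2)\sqrt N\,d(p)$ is at least $(1+\eta)p$. Chernoff's inequality bounds the total probability of a deficit by $\sum_{p\ge K}e^{-cp}$. The expected number above $C_1\sqrt N\,d(p)/2$ is at most $Cp\,C_1^{-4}\log C_1$. The probability that there are $p$ of them is thus at most $(eC\,C_1^{-4}\log C_1)^p$, which has a small sum for large $C_1$.

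From now on $\xi$ is fixed and obeys Eq.~\eqref{order}. In particular,
\begin{equation}\label{mass}
s(p)\le Cp\,d(p)^2=C\sqrt\tau\,\nu(p).
\end{equation}
Let $p_0=n_0=K$, $n_{j+1}=\lceil\eta p_j\rceil\le2\eta p_j$ and $p_{j+1}=p_j+n_{j+1}$. Write $d_j=d(p_j)$ and $\Lambda_j=\Lambda(p_j)$. Let $j_0$ be the first index with $p_{j_0}\ge K/\eta^2$. Let $J$ be the last index with $p_J\le\rho N$, where $\rho\le\rho_0$ will be chosen small.

The algorithm builds vectors $\sigma_j\in\{0,\pm1\}^N$ with disjoint supports of sizes $n_j$. Put $v_j=\sum_{l\le j}d_l\sigma_l$, and let $S_j$ be its support.
\begin{enumerate}
\item The branches enumerate $\sigma_0,\dots,\sigma_{j_0}$. There are at most $(2N)^{p_{j_0}}$ choices.
\item For $j_0\le j<J$, select the $n_{j+1}$ sites outside $S_j$ where $|(Mv_j)_i|$ is largest. On these sites, $\sigma_{j+1}$ is the sign of $Mv_j$.
\item Return $v_J/|v_J|$.
\end{enumerate}
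Each branch uses $O(\log N)$ products. We follow the branch in which $\sigma_0,\dots,\sigma_{j_0}$ carry the largest entries of $\xi$, in order and with their true signs.

The norm of $v_j$ is deterministic. We have $d_l^2\ge d_j^2\sqrt{p_j/p_l}$ for $l\le j$, and $n_l/\sqrt{p_l}\ge2(1-\eta)(\sqrt{p_l}-\sqrt{p_{l-1}})$ for $l\ge1$. Also, the terms $d_l\sqrt{p_l}$ grow geometrically. Hence, for $j\ge j_0$,
\begin{equation}\label{norm}
|v_j|^2\ge2(1-\eta)^2p_jd_j^2,\qquad\sum_{l\le j}d_l\sqrt{n_l}\le C|v_j| .
\end{equation}
The same matrix $M$ is used at each of the $O(\log N)$ steps. The next lemma, proved in Appendix A, shows that each new block still meets fresh Gaussian noise.

\begin{lemma}\label{fresh}
Put $w_j=\sigma_j/\sqrt{n_j}$, and let $\zeta>0$. If $\rho$ is small enough, there are independent standard Gaussian vectors $g_0,\dots,g_J$, on an enlarged probability space, such that with probability $1-o(1)$
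\[
Mw_j=\kappa\,(\xi\cdot w_j)\,\xi+\frac{g_j}{\sqrt N}+\varepsilon_j,\qquad|(\varepsilon_j)_S|\le\zeta\,\nu(p_k),
\]
for all $j\le k\le J$ and all sets $S$ disjoint from $S_k$ with $|S|\le p_k$.
\end{lemma}

We now prove by induction that
\begin{equation}\label{inv}
\xi\cdot\sigma_l\ge(1-8\eta)\,n_ld_l .
\end{equation}
For $l\le j_0$ this follows from Eq.~\eqref{order}. Assume it for all $l\le j$, so that $\xi\cdot v_j\ge(1-8\eta)|v_j|^2$. Lemma~\ref{fresh} and Eq.~\eqref{norm} give
\[
y=\frac{\sqrt N\,Mv_j}{|v_j|}=\frac m{d_j}\,\xi+g+\varepsilon,\qquad
m=\kappa\sqrt N\,d_j\,\frac{\xi\cdot v_j}{|v_j|}\ge(1-9\eta)\,\kappa\sqrt{2\tau\Lambda_j}.
\]
The vector $g$ is a combination of $g_0,\dots,g_j$ with deterministic coefficients, so it is standard Gaussian. The error obeys $|\varepsilon_S|^2\le C\zeta^2p_j\Lambda_j$ for every $S$ outside $S_j$ with $|S|\le p_j$. With $\ell=\sqrt{2\Lambda_j}$, our choice of $\eta$ ensures that $(1-7\eta)m>(1+\eta)\ell$.

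Call a site $i\notin S_j$ \emph{bad} in any of the following three cases, where subscripts denote coordinates:
\[
|\varepsilon_i|>\eta\ell;\qquad\quad|g_i|>(1+\eta)\ell;\qquad\quad|\xi_i|\ge\eta d_j\ \text{ and }\ |g_i|>\eta\ell .
\]
Let $\omega\in(0,\eta)$. For small $\zeta$, at most $\omega p_j/2$ sites are of the first kind. By Eq.~\eqref{order}, at most $(C_1/\eta)^4p_j$ sites have $|\xi_i|\ge\eta d_j$. The expected number of sites of the last two kinds is therefore at most
\[
2Ne^{-(1+\eta)^2\Lambda_j}+Cp_je^{-\eta^2\Lambda_j}\le Cp_j\,(p_j/N)^{\eta^2}.
\]
Apply Markov's inequality and sum over $j$. Outside an event of probability $C\rho^{\eta^2}/\omega+o(1)$, there are at most $\omega p_j$ bad sites at every step.

The $p_j+2n_{j+1}\le(1+4\eta)p_j$ largest entries of $\xi$ have modulus at least $(1-3\eta)d_j$. At least $n_{j+1}$ of them are outside $S_j$ and not bad, and these satisfy $|y_i|\ge(1-5\eta)m$. So every selected site satisfies this inequality.

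A site that is not bad and has $|\xi_i|<\eta d_j$ obeys $|y_i|\le2\eta m+(1+\eta)\ell<(1-5\eta)m$, and is not selected. Every selected site that is not bad thus has $|g_i+\varepsilon_i|\le2\eta m$, whence $\sgn(y_i)\,\xi_i\ge(1-7\eta)d_j$. By Cauchy--Schwarz and Eq.~\eqref{mass}, the sum of $|\xi_i|$ over the bad sites is at most $C\sqrt\omega\,p_jd_j$. For small $\omega$ we obtain
\[
\xi\cdot\sigma_{j+1}\ge(n_{j+1}-\omega p_j)(1-7\eta)\,d_j-C\sqrt\omega\,p_jd_j\ge(1-8\eta)\,n_{j+1}d_{j+1},
\]
which is Eq.~\eqref{inv} for $l=j+1$.

The constants are chosen in the order $L$, $\eta$, $(C_1,K,\rho_0)$, $\omega$, $\zeta$, $\rho$. The final overlap is at least $(1-8\eta)^2|v_J|^2\ge c\sqrt\rho$. This proves Proposition~\ref{start}. \qed

\section*{Location of the second transition}

We need three facts on denoising, proved in Appendix B. The first shows that the condition found for the cascade is exactly the one under which the fixed point $q=0$ of $F$ becomes unstable.

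\begin{lemma}\label{den}
\begin{enumerate}
\item[(i)] If $\tau$ exists, then $\Phi(h)/h\to1+\tau$ as $h\to0$. For finite $\tau$, the upper bound is uniform over all symmetric priors of unit variance with $\P(|x_1|>t)\le4\tau t^{-4}\log t$ for $t\ge2$.
\item[(ii)] Let the unit vector $\xi$ be a function of $x$ with $|\xi-x/\sqrt N|\to0$ in probability. At fixed strength $h$, every denoiser has overlap at most $\Phi(h)+o(1)$ in probability.
\item[(iii)] Consider a randomly arranged profile. Let $\delta\le1/2$ and $0\le p\le\delta N$, and assume that $Nh\,\xi_{(p+1)}^2\le\delta^2$. Then $\Psi(h)\le s(p)+(1+C\delta)h$, with $C$ absolute.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{den}(i), $F(q)/q\to\lambda(1+\tau)$ as $q\to0$. Hence $q_->0$ above $\gamma_*$, and $q_+=0$ below it.

(a) We may assume $\delta<q_-$. Choose $\epsilon$ so small that $(1-3\epsilon)\lambda(1+\tau)>1$ and
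\begin{equation}\label{gain}
\Phi\big((1-3\epsilon)h(q)\big)>q\qquad\text{on }(0,q_--\delta/2].
\end{equation}
This is possible near zero by Lemma~\ref{den}(i), and elsewhere by compactness. Split the samples into three batches, of proportions $1-2\epsilon$, $\epsilon$ and $\epsilon$.

Apply Proposition~\ref{start} to the first batch. With probability at least $1-\delta/2$, one branch returns a vector $v$ of overlap at least $q_0$. On the second batch, perform the first round of the proof of Proposition~\ref{climb} with $a_1=v$, and stop before denoising. Lower the strength to $h_0=\epsilon h(q_0)/2$. The correct branch obtains
\[
y=\sqrt{Nh_0}\,\xi+z+o(1).
\]
By Lemma~\ref{dec}, $z$ is standard Gaussian given the first batch and the rounding error, because both are determined before $g_1$ is drawn. At a cost $o(1)$ in total variation, we may thus treat $y$ as an exact observation, independent of the first batch given $\xi$. The overlap of $y/|y|$ tends to $h_0/(1+h_0)$.

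Now apply Proposition~\ref{climb} to the first batch, starting from $y/|y|$. As denoisers, take bounded piecewise linear approximations of the scalar posterior mean, applied to each entry and followed by normalisation. By the law of large numbers, their overlaps at strength $h$ come arbitrarily close to $\Phi(h)$. By Eq.~\eqref{gain}, a bounded number of rounds reaches $q_--\delta/2$. The number of branches remains polynomial.

On the third batch, the empirical variance along an output $v$ is $1+\theta(\xi\cdot v)^2+o(1)$, uniformly over this polynomial list. We return the output with the largest variance.

(b) Choose $q<\min(1,q_++\delta)$ with $F(q)<q$, and then $\epsilon$ with $\Phi((1+\epsilon)h(q))<(1-\epsilon)^2q$. Proposition~\ref{barrier} applies for large $N$. By Lemma~\ref{den}(ii), the denoiser it provides succeeds with vanishing probability. Hence the set of $\xi$ on which the procedure exceeds $q$ with probability at least $1/N$ has vanishing prior probability.

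(c) Here $\tau$ is finite. Let $\P(|x_1|>t)=4\tau t^{-4}\log t$ for $t\ge t_0$. Put the remaining mass at $\pm a$, where $a\le1$ is fixed by the variance. Let $\epsilon>0$. By Lemma~\ref{den}(i), $\Phi(h)\le(1+\tau+\epsilon)h$ for $h\le h_0$, with $h_0$ independent of $t_0$. Revealing the values in the tail, and using the standard bound $\E\tanh^2(h+\sqrt h\,z)\le h$, gives $\Phi(h)\le\E[x_1^2;|x_1|>1]+h$. So, for large $t_0$, we have $\Phi(h)\le(1+\tau+\epsilon)h$ for all $h$.

Take $\theta'=(1+\epsilon)\theta$, and let $X'=\sqrt{\theta'/N}\,xu^\dagger+G$ have $(1+\epsilon)T$ columns. For small $\epsilon$, zero is the only fixed point of the corresponding map $F$. We use Miolane's formula \cite{Mi}, valid for priors with finite second moment. It states that the Kullback--Leibler divergence of the law of $X'$ from that of $G$, divided by $N$, converges to the maximum of the replica-symmetric potential over the fixed points. For a centred prior this potential vanishes at zero. The divergence is therefore $o(N)$.

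Suppose that an estimator has overlap at least $\delta$ with probability at least $\delta$, along a subsequence. Multiply the first $T$ columns of $X'$ by $\sqrt w$ and add independent noise of variance $1-w$, for each $w\in\{1/N,2/N,\dots,1\}$. With probability $1-o(1)$ over $x$, one of these matrices has spike strength $\theta+O(1/N)$. It is then within $o(1)$ of $X$ in total variation. Apply the estimator to all of them, and test whether some output has empirical variance at least $1+\theta\delta/2$ on the remaining columns. This event has probability at least $\delta/2$ for $X'$ and at most $e^{-cN}$ for $G$. The divergence is then at least $cN$, a contradiction.
\end{proof}

\begin{proof}[Proof of the Corollary]
For $1/4<\mu<1/2$ we have $s(p)\ge c\,(p/N)^{1-2\mu}$, and $s(p)$ increases with $\mu$. So Eq.~\eqref{heavy} holds for all $\mu>1/4$, and we select a branch on held-out samples as above. For $\mu\le1/4$, take $x_i=\pm\sqrt{1-2\mu}\;U_i^{-\mu}$ with $U_i$ uniform on $(0,1)$. This prior has $\tau=0$. Give $\xi$ the ranks and signs of $x$. Convergence of the empirical quantile function in $L^2$ yields $|\xi-x/\sqrt N|\to0$, and the proof of (b) applies unchanged.
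\end{proof}

\begin{proof}[Proof of Theorem~\ref{profile}]
(a) We may assume $N^{-1/2}\le q<1$. Apply a random signed permutation to the variables before running the procedure. Its probability of success is then the same for every arrangement. If it were at least $1/N$, Proposition~\ref{barrier} with $\epsilon/4$ would give
\[
\sqrt{\Psi((1+\epsilon)h(q))}\ge\E\,\xi\cdot v\ge(1-\epsilon/4)\sqrt q-2/N,
\]
contrary to the hypothesis.

(b) The normalised posterior mean has expected overlap at least $\Psi$, and the law of its overlap is the same for every arrangement. For $q\in[q_0,q_1]$, it therefore reaches $(1+\epsilon/2)q$ with probability at least $\epsilon q/2$. This provides $O(\log N)$ levels from $q_0$ to $q_1$ for Proposition~\ref{climb}.

To reach $q_0$, let $\delta\ll\epsilon$ and $p=\min(N,\lceil Nq_0^2/\delta^2\rceil)$. The branches enumerate the positions $S$ and the signs of the $p$ largest entries, and start from $\xi_S/|\xi_S|$. This suffices if $s(p)\ge q_0$.

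Otherwise $p/N\le s(p)<q_0$, which forces $q_0<\delta^2$. Moreover $Nq_0\,\xi_{(p+1)}^2\le Nq_0\,s(p)/p\le\delta^2$. Lemma~\ref{den}(iii) and the hypothesis at $q_0$ give $(1+\epsilon)q_0\le s(p)+\lambda q_0$. Since $\lambda<1$, it follows that $s(p)\ge\epsilon q_0$, and that $s(p)+\lambda q\ge(1+\epsilon)q$ for all $q\le q_0$. At strength $h=(1-\delta)h(q)$, the normalisation of $\xi_S+\sqrt{h/N}\,y_{S^c}$ has overlap at least
\[
(1-C\delta)\big(s(p)+\lambda q\big)\ge(1+\epsilon/2)\,q
\]
with probability $1-o(1)$. These linear denoisers provide the levels from $s(p)$ to $q_0$. We apply Proposition~\ref{climb}, with margin $\delta$, to the whole chain.
\end{proof}

For a flat profile on $k$ sites and small $\epsilon$, Lemma~\ref{den}(iii) with $p=0$ shows that Theorem~\ref{profile}(a) applies at $q=ck/N$. The resulting cost, of order $k^2/N$, agrees with the subexponential algorithms of \cite{DKWB,HSV}. The enumeration of a seed of sites is borrowed from those works.

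\section*{Conclusions}

For symmetric priors of finite variance for which $\tau$ exists, polynomial-time inference works down to $\gamma_*=1+\sqrt{r/(1+\tau)}$, and sublinear procedures work no further. For $\lambda<1$ the condition reads $\tau\lambda/(1-\lambda)>1$. The factor $\tau$ comes from the large entries. The factor $1/(1-\lambda)$ is gained by weighting all the empirical eigenvectors according to their overlaps, in line with the proposal of \cite{MV}. By Theorem~\ref{main}(c), $\gamma_*$ is also the largest static threshold, in the sense of a supremum, among priors with a given $\tau$.

For the profiles simulated in \cite{MV}, efficient recovery is possible at every $\gamma>1$. The value $\gamma/\gamma_c\simeq0.83$ reported there is therefore not a limit on inference at large $N$. We have not analysed the particular estimator used in those simulations.

The critical point $\gamma=\gamma_*$ and the case $\gamma<1$ remain open. So does the extension of Theorem~\ref{main}(b) to all polynomial-time algorithms, for priors whose static threshold lies below $\gamma_*$.

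\section*{Appendix A: Gaussian approximation of the weighted matrix}

We prove Lemma~\ref{fresh}. The law of $M$ is invariant under conjugation by the orthogonal maps that fix $\xi$. The conditioning below is that used for rotationally invariant matrices in \cite{RSF}.

Let $A$ be $M$ or $M^2$, and let $\bar A$ be its normalised trace on $\xi^\perp$. Condition on the orbit of $M$, and fix a unit vector $f\perp\xi$. Then $\xi\cdot Af$ and $f\cdot Af-\bar A$ are centred Lipschitz functions of a uniform point on the sphere of $\xi^\perp$. By Eq.~\eqref{M}, their tails are at most $2e^{-cNt^2}$. The vectors supported on $2p$ given sites project onto a subspace of $\xi^\perp$ of dimension at most $2p$. Take a $1/4$-net of the unit sphere of each such subspace, which makes at most $e^{Cp\Lambda(p)}$ points in all. By Eq.~\eqref{mass}, a unit vector with $p$ non-zero entries has a component along $\xi$ of size at most $C\sqrt{\nu(p)}$. Hence, with probability $1-o(1)$, for all $p$ and all such unit vectors $f,f'$,
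\begin{equation}\label{rip}
|\xi\cdot Mf-(\xi\cdot M\xi)(\xi\cdot f)|\le C\nu(p),\qquad|f\cdot Af'-\bar A\,f\cdot f'|\le C\nu(p).
\end{equation}
Below, $o_\rho$ denotes a quantity that vanishes, uniformly in $j$, when $N\to\infty$ and then $\rho\to0$.

Let $V$ be the span of $\xi$, of $w_0,\dots,w_j$ and of $Mw_0,\dots,Mw_{j-1}$, and let $\Pi_V$ project on it. Write
\[
\Pi_VMw_j=\alpha\,\xi+f+Mf',\qquad f\in\operatorname{span}(w_0,\dots,w_j),\quad f'\in\operatorname{span}(w_0,\dots,w_{j-1}).
\]
By Eqs.~\eqref{M} and \eqref{rip}, the squared norm of this vector is $(1+o_\rho)(\alpha^2+|f|^2+|f'|^2)$. The squared norm also equals the scalar product with $Mw_j$. Since $f'\cdot w_j=0$, that product is $o_\rho\,(|\alpha|+|f|+|f'|)$. Thus $\alpha$, $|f|$ and $|f'|$ are all $o_\rho$.

Taking the scalar product with $\xi$ now gives $\alpha=\kappa\,\xi\cdot w_j+o_\rho\sqrt{\nu(p_j)}$. Let $S$ be as in the lemma. Then $|\xi_S|\le C\sqrt{\nu(p_k)}$, $f_S=0$, and $|(Mf')_S|\le C\nu(p_k)|f'|$ by Eq.~\eqref{rip}. On $S$, the vector $\Pi_VMw_j$ therefore differs from $\kappa(\xi\cdot w_j)\xi$ by $o_\rho\,\nu(p_k)$ in norm.

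The remaining part $(1-\Pi_V)Mw_j$ has norm $1+o_\rho$, again by Eq.~\eqref{rip}. Given $Mw_0,\dots,Mw_{j-1}$, the vector $w_j$ is known, and the law of $M$ is invariant under the orthogonal maps that fix $V$ pointwise. This follows by induction, since conditioning on an equivariant quantity preserves invariance under its stabiliser. The direction of $(1-\Pi_V)Mw_j$ is thus uniform in $V^\perp$.

Multiply this direction by an independent $\chi$ variable with $\dim V^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $V$. The result $g_j$ is standard Gaussian given the past, and
\[
(1-\Pi_V)Mw_j=(1+o_\rho)\,\frac{g_j-\Pi_Vg_j}{\sqrt N}.
\]
A union bound gives $|(g_j)_S|\le C\sqrt N\,\nu(|S|)$ for all $j$ and $S$, with probability $1-O(J/N)$. Finally, $\E|\Pi_Vg_j|^2\le2j+2$. For any $\zeta'>0$, the probability that $|\Pi_Vg_j|>\zeta'\sqrt N\,\nu(p_j)$ for some $j$ is at most
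\[
\sum_{j\le J}\frac{2j+2}{\zeta'^2\,p_j\Lambda_j}.
\]
This tends to zero by dominated convergence, because $p_j$ grows geometrically and $\Lambda_j\to\infty$ for each $j$. Collecting the errors proves the lemma. \qed

\section*{Appendix B: denoising at weak signal}

We prove Lemma~\ref{den}.

\paragraph{Part (i).}
Here $x$ and $z$ are scalars, $y=\sqrt h\,x+z$ and $H=\log(1/h)$. For finite $\tau$, integration by parts gives
\begin{equation}\label{tail}
\E[x^2;|x|>t]=(8\tau+o(1))\,\frac{\log t}{t^2},\qquad\E[x^4;|x|\le t]=O(\log^2t).
\end{equation}

\emph{Upper bound.} Define $t$ and $t_1$ by $ht^2=(4-\epsilon)H$ and $ht_1^2=H/2$. Revealing $x$ when $|x|>t$ can only increase $\Phi$. With $L_x=e^{\sqrt h\,xz-hx^2/2}$, we get
\[
\Phi(h)\le\E[x^2;|x|>t]+\E_z\frac{U^2}V,\qquad U=\E_x[xL_x;|x|\le t],\quad V=\E_x[L_x;|x|\le t].
\]
The first term is $4\tau h/(4-\epsilon)+o(h)$. By symmetry, $V\ge\E[e^{-hx^2/2};|x|\le t]=1-o(1)$. Split $U=U_1+U_2$ and $V=V_1+V_2$, according to whether $|x|\le t_1$ or not. With $x'$ an independent copy of $x$,
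\[
\E U_1^2=\E\big[xx'\sinh(hxx');|x|,|x'|\le t_1\big]\le h+h^3e^{ht_1^2}\,\E[x^4;|x|\le t_1]^2=h+o(h).
\]
For $\eta\in(0,1)$, the bounds $|U_2|\le tV_2$ and $V\ge\max(V_2,\frac12)$ give $U_2^2/V\le2t^2V_2^{1+\eta}$. Since $\P(|x|>t_1)=O(h^2)$, Jensen's inequality yields
\[
\E V_2^{1+\eta}\le\P(|x|>t_1)^{1+\eta}\,e^{\eta(1+\eta)ht^2/2}=O\big(h^{2+\eta[2-(1+\eta)(2-\epsilon/2)]}\big).
\]
For small $\eta$ the exponent exceeds 2, so $\E\,U_2^2/V=o(h)$. The triangle inequality in $L^2$ gives $\E\,U^2/V\le h+o(h)$, and we let $\epsilon\to0$. Only an upper bound on the tail was used, which gives the uniformity.

\emph{Lower bound, $\tau$ finite.} For every $f$ we have $\Phi(h)\ge\E[2xf(y)-f(y)^2]$. Put $\ell=2\sqrt H/(1-2\epsilon)$. Take $f(y)=\sqrt h\,y$ for $|y|\le\ell$, and $f(y)=y/\sqrt h$ otherwise. Using $2\sqrt h\,xy\le3hx^2+2z^2$, we find
\[
\Phi(h)\ge h-h^2+(1-3h)\,\E[x^2;|y|>\ell]-(2+1/h)\,\E[z^2;|y|>\ell].
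\]
The last expectation is at most $\P(\sqrt h\,|x|>\epsilon\ell)+\E[z^2;|z|>(1-\epsilon)\ell]=o(h^2)$. By Eq.~\eqref{tail},
\[
\E[x^2;|y|>\ell]\ge(1-o(1))\,\E\big[x^2;\sqrt h\,|x|>(1+\epsilon)\ell\big]=\Big(\frac{1-2\epsilon}{1+\epsilon}\Big)^2\tau h+o(h).
\]
We again let $\epsilon\to0$.

\emph{Lower bound, $\tau=\infty$.} Put $\ell=8\sqrt H$ and $w=\P(|y|>\ell)$. Then $w\ge\frac12\P(\sqrt h\,|x|>\ell)\gg h^2/H$. Moreover
\[
\sqrt h\;\E[x\sgn(y);|y|>\ell]\ge\ell w/2-\E[|z|;|z|>\ell/2]\ge\ell w/3 .
\]
Cauchy--Schwarz gives $\Phi(h)\ge\ell^2w/(9h)\gg h$.

\paragraph{Part (ii).}
Fix $\eta>0$. Truncate the entries of $x$ to obtain a bounded part $\bar x$ with $\E(x_1-\bar x_1)^2\le\eta^2$. Suppose first that the denoiser is applied to $y=\sqrt h\,x+z$. Given $y$, the $\bar x_i$ are independent and bounded. Their conditional means are themselves independent and bounded, with $L^2$ norm at most $\sqrt{\Phi(h)}+\eta$. Two applications of Hoeffding's inequality give
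\[
|v\cdot\bar x|\le\big(\sqrt{\Phi(h)}+3\eta\big)\sqrt N
\]
outside an event of probability $Ce^{-cN}$. With probability $1-o(1)$ over $x$, replacing $\sqrt h\,x$ by $\sqrt{Nh}\,\xi$ shifts $y$ by $o(\sqrt N)$. By Eq.~\eqref{cs}, the exceptional probability then remains $o(1)$. Since $|\xi-\bar x/\sqrt N|\le2\eta$ with probability $1-o(1)$, the claim follows.

\paragraph{Part (iii).}
Reveal the positions and signs of the $p$ largest entries. This can only increase $\Psi$, and these entries contribute $s(p)$. On the other $N'=N-p$ sites, the posterior weight of an arrangement of the moduli is proportional to $\prod_i\cosh(\sqrt{Nh}\,|\xi_i|y_i)$. Averaging over the signs gives
\[
|\E(\xi_i|y)|=\big|\E\big(|\xi_i|\tanh(\sqrt{Nh}\,|\xi_i|y_i)\,\big|\,y\big)\big|\le\sqrt{Nh}\,|y_i|\,\E(\xi_i^2|y).
\]
Put $c_i=\cosh(\delta y_i)$, and let $\bar c$ be the average of the $c_i$. Exchanging sites $i$ and $j$ changes the weight by a factor at most $c_ic_j$. Hence $\E(\xi_i^2|y)\le c_ic_j\,\E(\xi_j^2|y)$. Dividing by $c_j$ and summing over $j$, we obtain
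\[
\E(\xi_i^2|y)\le\frac{c_i}{\sum_jc_j^{-1}}\le\frac{c_i\,\bar c}{N'},
\qquad\text{so that}\qquad
\sum_i\E(\xi_i|y)^2\le\frac{Nh}{N'^2}\;\bar c^{\,2}\sum_iy_i^2c_i^2 .
\]
Given $\xi$, the $y_i$ are Gaussian with unit variance and means at most $\delta$ in modulus. By H\"older's inequality, the expectation of the right-hand side is at most $(1+C\delta)hN/N'$. As $p\le\delta N$, this proves the claim. \qed

\end{document}
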